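# On the universality and complexity of optimal bounded memory with two states of the world

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent chooses repeatedly between a safe and a risky action while a hidden binary state follows a Markov chain. Her rule must be an automaton with a given number of memory states. Optimal rules are known to sort beliefs into intervals. We show that the problem is nevertheless universal.

Fix any rational discount factor, payoffs, interior prior at which the agent is not indifferent, and positive switching probabilities that sum to less than one. By choosing only the signalling structure and the memory size, any nonempty closed subset of a unit cube that is semialgebraic over the rationals can be made the set of optimal values of some of the transition probabilities. Deciding whether a payoff is attainable is complete for the existential theory of the reals. The optimal payoff is NP-hard to approximate to inverse-polynomial accuracy, even among deterministic automata. It is coNP-hard to tell whether an interim rational automaton is optimal, and this remains true when the state never changes. In all these results the numbers of signals and memory states grow, while the world keeps two states.

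## 1 Introduction

This paper asks how far the optimal use of a bounded memory can be characterised in the simplest problem of repeated inference. The world is good or bad and tends to stay as it is. Each period an investor decides whether to invest and then sees a signal. Her decision affects neither the world nor her information. With unlimited memory she applies Bayes' rule and compares the result with a threshold. With bounded memory she must choose the best automaton of a given size.

Basu and Chatterjee (2018[2]) show that this automaton has a simple form. Beliefs are divided into intervals, or categories, and each category contains a representative belief. The agent updates the representative by Bayes' rule and moves to the category in which the result falls. These conditions express *interim rationality*: the agent never wants to deviate from her rule. They leave open which categories are best. One might expect a short further argument to settle this, since a one-time partition of beliefs about a binary state can be optimised by dynamic programming.

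We show that the remaining problem is as rich as solving arbitrary systems of polynomial equations. The discount factor, payoffs, prior and law of motion are held fixed. We require only that they be rational, that the world change with some persistence, and that the prior be interior and not make the agent exactly indifferent.

Our first result is a universality theorem. Take any nonempty closed set of probability vectors that can be described by polynomial inequalities with rational coefficients. For some signalling structure and memory size, it is exactly the set of optimal values of a list of transition probabilities. In particular, the unique optimal automaton may randomise with any prescribed algebraic probability.

Our second result identifies the computational complexity of the problem. Deciding whether a given payoff can be attained is complete for the existential theory of the reals. Banning randomisation leaves the problem NP-hard.

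Our third result concerns interim rationality. Unless P = NP, no efficiently checkable condition can be added to it so as to characterise optimality. This conclusion also holds when the state of the world is fixed.

The difficulty is that a two-state world has no room to store a hard problem, and the agent is free to design her memory as she likes. We use signals on different probability scales. Infrequent signals make one system of categories strictly best. Much rarer signals carry some representative beliefs onto category boundaries. The way the agent breaks one of these near-ties changes the beliefs with which she reaches the others. We control these interactions exactly and arrange for the payoff to be, in effect, minus a sum of squares.

These are worst-case results. The signalling structures are specially built, the numbers of signals and memory states grow with the object encoded, and the payoff differences are inverse-polynomial or smaller. We make no claim about a fixed number of signals or a fixed accuracy.

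### 1.1 Related Literature

Hellman and Cover (1970[9]) solve the two-hypothesis problem with finite memory under a long-run criterion. Wilson (2014[23]) studies it with a random horizon and describes the solution when the horizon is long. Changing worlds are treated by Monte and Said (2014[15]), Basu and Chatterjee (2018[2]), and Chatterjee, Guryev and Hu (2022[5]). These papers give necessary conditions or solve particular classes of environments. The interim condition is the modified multiself consistency of Piccione and Rubinstein (1997[19]); see also Kocer (2010[11]). For dynamic programming in the one-time problem, see Kurkoski and Yagi (2014[12]).

Papadimitriou (1992[18]) observed, for repeated games, that a bound on the number of states can make optimisation harder. For partially observable decision processes, Meuleau et al. (1999[14]) and Vlassis, Littman and Barber (2012[22]) show that finding the best small controller is NP-hard. We borrow from the latter the use of the Motzkin–Straus theorem. Completeness for the existential theory of the reals is established for related models by Junges et al. (2021[10]), Gimbert, Paul and Srivathsan (2020[8]) and Bovy et al. (2026[4]). For general decision problems with imperfect recall, Tewolde et al. (2023[20]) prove that multiself equilibria are CLS-hard to find, and exhibit an optimum that is not expressible by radicals.

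In these hardness results the underlying state space, game tree or set of environments grows with the input. To our knowledge, even NP-hardness was not known for two hidden states that evolve independently of actions.

Our universality statement is modelled on results for Nash equilibria by Datta (2003[6]), Levy (2016[13]) and Vigeral and Viossat (2016[21]). There the payoffs are chosen freely, whereas here they are fixed.

### 1.2 Outline

Section 2 sets out the model. Section 3 states the universality theorem and the embedding behind it. Section 4 turns to computation and interim rationality. Section 5 treats fixed worlds and Section 6 concludes. Proofs are collected in the appendix.

## 2 Framework

Time is $t=0,1,2,\dots$. The hidden state $\theta_t\in\{0,1\}$ is drawn initially from a prior $\pi=(\pi_0,\pi_1)$ and moves according to

$$P=\begin{pmatrix}1-\epsilon&\epsilon\\ \Delta&1-\Delta\end{pmatrix}.$$

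In each period the agent takes the safe action, which pays $0$, or the risky action, which pays $E_\theta$, where $E_0>0>E_1$. The state then moves, and she sees a signal from a finite set $X$, drawn from $f_\theta$ for the new state $\theta$. She discounts by $\delta\in(0,1)$. Write $E=(E_0,E_1)^\top$.

We call $(\delta,P,E,\pi)$ the *primitives*. Throughout, they are rational, $\pi$ has full support, and $\pi E\ne0$. We speak of *changing worlds* when $\epsilon,\Delta>0$ and $\epsilon+\Delta<1$, and of *fixed worlds* when $\epsilon=\Delta=0$.

An *instance* consists of a signalling structure $\langle f_0,f_1\rangle$ with positive rational probabilities and a memory size $m$, written in unary.

### 2.1 Automata and interim rationality

An automaton on $M=\{1,\dots,m\}$ is a triple $\tau=\langle\sigma,d,i_0\rangle$. Here $\sigma(i,x)(j)$ is the probability of moving from $i$ to $j$ on signal $x$, $d(i)\in\{0,1\}$ indicates the risky action, and $i_0$ is the initial state. Random actions and random initial states bring no gain ([2], Proposition 3). The automaton is *deterministic* if $\sigma$ is.

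Let $A_x=\delta P\,\mathrm{diag}(f_0(x),f_1(x))$. The *mass* of a history $h=x_1\cdots x_t$ is the row vector $\mu(h)=\pi A_{x_1}\cdots A_{x_t}$. The *odds* of a row vector are its first coordinate divided by its second. A signal with likelihood ratio $l_x=f_0(x)/f_1(x)$ takes odds $r$ to $l_x\phi(r)$, where

$$\phi(r)=\frac{(1-\epsilon)r+\Delta}{\epsilon r+1-\Delta}$$

is strictly increasing. The prior odds are $r^0=\pi_0/\pi_1$. A Bayesian invests when her odds exceed $r^*=-E_1/E_0$.

The mass $\mu_j=\sum_h\mu(h)\Pr(j\mid h)$ of a memory state and its column vector of values $V_j$ are the unique solutions of

$$\mu_j=\mathbb 1_{\{j=i_0\}}\pi+\sum_{i,x}\sigma(i,x)(j)\,\mu_iA_x,\qquad V_i=d(i)E+\sum_{x,j}\sigma(i,x)(j)\,A_xV_j. \tag{1}$$

Omitting the factor $1-\delta$, the payoff is $U(\tau)=\pi V_{i_0}=\sum_i d(i)\,\mu_iE$. An optimal automaton exists by compactness.

**Definition 1** *An automaton is interim rational (modified multiself consistent) if, for every $i$ with $\mu_i\ne0$:*

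1. *$d(i)$ maximises $d\cdot\mu_iE$ over $d\in\{0,1\}$;*
2. *$\sigma(i,x)(j)>0$ only if $j$ maximises $\mu_iA_xV_j$.*

Optimal automata are interim rational, because the masses do not depend on $d$ and $\partial U/\partial\sigma(i,x)(j)=\mu_iA_xV_j$.

## 3 Changing Worlds and Universality

A set is *semialgebraic over $\mathbb Q$* if it is a finite Boolean combination of sets defined by polynomial inequalities with rational coefficients.

**Proposition 1** *(Universality) Fix any changing-worlds primitives. Let $Z\subseteq[0,1]^k$ be nonempty, closed and semialgebraic over $\mathbb Q$. There are an instance and triples $(i_1,x_1,j_1),\dots,(i_k,x_k,j_k)$ with the following properties.*

1. *In every optimal automaton all memory states are reached and carry distinct beliefs.*
2. *When memory states are numbered in increasing order of belief,*
$$\Big\{\big(\sigma(i_1,x_1)(j_1),\dots,\sigma(i_k,x_k)(j_k)\big):\ \tau\text{ is optimal}\Big\}=Z.$$
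3. *If $Z$ is the solution set of finitely many weak polynomial inequalities with rational coefficients, each point of $Z$ comes from exactly one optimal automaton so numbered.*

No other sets can arise. In any instance, the set displayed in part 2 is nonempty and compact, and it is semialgebraic over $\mathbb Q$ by the Tarski–Seidenberg theorem.

**Corollary 2** *For any changing-worlds primitives and any algebraic number $\alpha\in[0,1]$, some instance has a unique optimal automaton, up to relabelling, and one of its transition probabilities is $\alpha$.*

Persistence matters here. If $\epsilon+\Delta=1$, the states are independent over time and two memory states reproduce the Bayesian. Any positive degree of persistence gives Proposition 1.

### 3.1 Networks inside the investment problem

**Definition 2** *A network on $n$ nodes consists of a number $c>0$, row vectors $a_i\in\mathbb R^2$, column vectors $t_i\in\mathbb R^2$ and $2\times2$ matrices $C_{ji}$. Its value at $p\in[0,1]^n$ is*

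$$F(p)=\sum_i\psi_it_i,\qquad\text{where}\qquad \psi_i=p_i\Big(a_i+c\sum_j\psi_jC_{ji}\Big). \tag{2}$$

We always take $c$ small enough for (2) to have a unique solution. A point $p$ is a *KKT point* of $F$ if $\partial_iF(p)\ge0$ whenever $p_i>0$ and $\partial_iF(p)\le0$ whenever $p_i<1$.

**Proposition 3** *(Embedding) Fix any changing-worlds primitives. There are a rational $\rho\in(-1,1)$ and, for each $n\ge2$, positive rationals $\nu_n\le1/(100n)$, $c_n\le\nu_n/100$ and $\gamma_n$, all at least $n^{-O(1)}$ and computable in time polynomial in $n$, for which the following holds.*

*Take a rational network on $n$ nodes with $c\le c_n$ whose $a_i$, $t_i$, $C_{ji}$ are within $\nu_n$ of $(1,0)$, $(0,1)^\top$, $\mathrm{diag}(1,\rho)$. One can construct in polynomial time an instance with $\Theta(n^2)$ signals and memory states, and automata $\tau(p)$, $p\in[0,1]^n$, such that:*

1. *The automata differ only at $n$ state–signal pairs. At the $i$th pair, $\tau(p)$ moves to a specified state with probability $p_i$ and otherwise to the state just below it. All other transitions are deterministic. All states are reached, and beliefs increase strictly with the state.*
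2. *$U(\tau(p))=U(\tau(0))+\gamma_nF(p)$.*
3. *Every interim rational automaton with payoff at least $U(\tau(0))$ is some $\tau(p)$, up to relabelling.*
4. *$\tau(p)$ is interim rational if and only if $p$ is a KKT point of $F$.*

One may read $p_i$ as the probability of resolving the $i$th near-tie optimistically, and $\psi_i$ as the mass that this shifts to the higher category. The matrix $C_{ji}$ records how mass shifted at tie $j$ later arrives at tie $i$.

To obtain Proposition 1, we make the leading interaction between ties antisymmetric, so that it cancels identically. The next term is then minus a sum of squares of quadratic polynomials in $p$, and the remaining terms change neither its sign nor its zeros.

## 4 Limits to computation and interim rationality

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding whether a system of polynomial equations with integer coefficients has a real solution. It contains NP.

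**Proposition 4** *(Complexity) Fix any changing-worlds primitives.*

1. *Given an instance and a rational $\bar U$, it is $\exists\mathbb R$-complete to decide whether some automaton has $U(\tau)\ge\bar U$.*
2. *For some constant $\kappa$, it is NP-hard to approximate the optimal payoff within $|X|^{-\kappa}$. The same holds for the optimal payoff of deterministic automata.*

The automata $\tau(p)$ randomise at no more than $n$ of their $\Theta(n^4)$ state–signal pairs. By the measure of randomisation in [2] they are almost deterministic. A low value of that measure therefore does not make the optimum simple.

The next result uses the class CLS, for which finding a KKT point of a quadratic polynomial on the unit cube is complete (Fearnley et al. (2024[7])).

**Proposition 5** *Fix any changing-worlds primitives.*

1. *It is coNP-hard to decide whether a given deterministic, interim rational automaton is optimal. This is so even when all its states are reached and carry distinct beliefs.*
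2. *The following problem is CLS-hard. Given an instance, an automaton $\tau_0$ and a tolerance $\vartheta$ written in binary, approximate within $\vartheta$ the transition probabilities of some interim rational automaton that earns at least $U(\tau_0)$.*

The benchmark $\tau_0$ in part 2 is needed to exclude trivial solutions, such as a rule that ignores every signal.

## 5 Fixed worlds

Basu and Chatterjee show that in a fixed world the transitions out of a memory state can be found by a greedy algorithm, once the continuation values and the transition probabilities in the bad state are given. The problem as a whole is nevertheless hard, at every discount factor.

**Proposition 6** *Fix any fixed-worlds primitives. It is NP-hard to decide whether some automaton earns more than a given rational number, whether or not random transitions are allowed. It is coNP-hard to decide whether a given deterministic, interim rational automaton is optimal.*

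We do not obtain universality or $\exists\mathbb R$-hardness in this case. The matrices $A_x$ now commute, and Proposition 3 relies on their failure to do so.

## 6 Conclusions

Categories and representative beliefs describe the form of an optimal bounded memory. In a persistent, changing world with two states, choosing among rules of that form is as hard as solving polynomial systems, and the optimal randomisation can trace out any nonempty closed set of probabilities that is semialgebraic over $\mathbb Q$. Unless P = NP, an efficient solution must restrict the signals, the memory size or the accuracy sought.

Two questions remain open. One is the complexity of the problem when the number of signals is fixed. The other is whether fixed worlds are also universal.

## 7 Appendix

We write $\|\cdot\|$ for the Euclidean and operator norms. The *size* $|\mu|$ of a mass is the sum of its coordinates. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on the primitives. The symbol $O_K(\cdot)$ allows in addition a fixed power of the parameter $K$ introduced below.

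### 7.1 A lemma that fixes the categories

In this subsection $A_x=P\,\mathrm{diag}(w_0(x),w_1(x))$, where the weights are positive and $\sum_xw_\theta(x)\le\delta$. An instance has $w=\delta f$. Equation (1) and Definition 1 apply unchanged. Let $K\ge2$ and $\eta>0$.

**(H1)** There are at most $K$ signals, each *frequent*, *basic* or *rare*. Basic signals have both weights in $[\eta/K,K\eta]$. Rare signals have both weights at most $K\eta^3$. Either there are no frequent signals, or $P$ has positive entries and there are two: *good*, with $w_0\ge1/K$ and $w_1\le\eta^3$, and *bad*, with $w_1\ge1/K$ and $w_0\le\eta^3$.

A history is *short* if it is empty or ends in a frequent signal, or if it is such a history followed by one basic signal.

Put $E^\varnothing=E$, and $E^x=A_xE/\eta$ for basic $x$. The *profile* of a mass $\mu$ is the list of indicators $\mathbb 1_{\{\mu E^x>0\}}$, where $x$ ranges over $\varnothing$ and the basic signals. Each indicator is nondecreasing in the odds. Odds at which some indicator changes are *thresholds*. They cut $(0,\infty)$ into intervals with distinct profiles.

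**(H2)** $|\mu(h)E^x|\ge|\mu(h)|/K$ for all short $h$ and all such $x$.

**(H3)** Exactly $m$ intervals, called *cells*, contain the odds of a short history. They are consecutive, and the thresholds between them lie in $[1/K,K]$. Each cell contains a short history of size at least $\eta/K$.

An automaton is *faithful* if it takes the Bayesian action after $h$ and after $hx$, for all short $h$ and basic $x$.

**Lemma 7** *Assume (H1)–(H3) and $\eta\le K^{-\kappa_0}$, where $\kappa_0$ is a sufficiently large constant. Let $\tau$ be an $m$-state automaton such that either*

*(a) $\tau$ is interim rational and earns at least as much as some faithful automaton, or*

*(b) $\tau$ is faithful, and each frequent signal sends all states to a common state.*

*Then the states of $\tau$ can be identified with the cells so that:*

1. *$i_0$ is the cell of the prior, and each state takes the Bayesian action of its cell;*
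2. *$\mu_i$ is the total mass of the short histories in cell $i$, up to $O_K(\eta^2)$;*
3. *if $j$ maximises $\mu V_j$ for a positive vector $\mu$, then the log-odds of $\mu$ are within $1/K$ of cell $j$, where the lowest and highest cells are extended to $0$ and $\infty$.*

**Proof** *Step 1: the regret is small.* The Bayesian payoff exceeds $U(\tau)$ by
$$\sum_h|\mu(h)E|\,\Pr(\tau\text{ errs after }h).$$
A faithful automaton errs only if the part of $h$ after its last frequent signal (all of $h$ if there is none) contains a rare signal or has length at least three. Such histories have total size $O_K(\eta^3)$. In both cases (a) and (b), the displayed sum is therefore $O_K(\eta^3)$.

*Step 2: states correspond to cells.* Give state $i$ the profile $e(i)$ with $e_\varnothing(i)=d(i)$ and $e_x(i)=\sum_j\sigma(i,x)(j)d(j)$. Let $e(h)$ be the profile of $\mu(h)$. The probability of an error after $hx$ is $\sum_i\Pr(i\mid h)\,|e_x(i)-e_x(h)|$, and this includes the case $x=\varnothing$. Each history has at most two representations as $hx$ with $h$ short. Step 1 and (H2) give

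$$\sum_{h\text{ short}}|\mu(h)|\sum_i\Pr(i\mid h)\,\|e(i)-e(h)\|=O_K(\eta^2). \tag{3}$$

By (H3), for each cell some state has a profile within $O_K(\eta)$ of that cell's profile. The $m$ cells have distinct zero–one profiles and there are only $m$ states, so this is a bijection. Every state other than the cell of $h$ has $\|e(i)-e(h)\|\ge1/2$. Hence (3) shows that short histories place mass $O_K(\eta^2)$ on wrong states. Histories that are not short also have total size $O_K(\eta^2)$. This proves part 2. Part 1 follows because $d$ and $i_0$ are deterministic and the empty history has size one.

*Step 3: values.* All $V_j$ are $O(1)$. We claim that the contribution of the frequent signals to $V_i$ in (1) is independent of $i$, up to $O_K(\eta^3)$. This is clear in case (b). In case (a), $\mu_iA_{\rm good}$ is proportional to $(1,O_K(\eta^3))$. Any state $j$ chosen after *good* therefore maximises the first coordinate of $V_j$ up to $O_K(\eta^3)$, and that coordinate determines $A_{\rm good}V_j$ to the same accuracy. The argument for *bad* is symmetric.

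Thus $V_i=\bar V+d(i)E+O_K(\eta)$ for a common vector $\bar V$. Substituting this into the basic terms of (1) gives, for another common vector $\bar V'$,

$$V_i=\bar V'+d(i)E+\eta\sum_{x\text{ basic}}e_x(i)E^x+O_K(\eta^2).$$

By Step 2 we may replace $e(i)$ here by the profile of cell $i$.

Let $y$ be the threshold between cells $j$ and $j+1$. Each $E^x$ whose indicator changes at $y$ is a positive multiple of $(1,-y)^\top$, and by (H2) and (H3) the multiple is at least $K^{-2}$. Therefore
$$V_{j+1}-V_j=\lambda_j(1,-y)^\top+O_K(\eta^2),\qquad\lambda_j\ge\eta K^{-2}.$$
For large $\kappa_0$, odds at least $ye^{1/K}$ strictly favour $j+1$ over $j$, and odds at most $ye^{-1/K}$ strictly favour $j$. A maximiser is at least as good as both its neighbours, which proves part 3. ■

### 7.2 Proofs from Section 3

**Proof of Proposition 3**

*Step 1: constants.* Put
$$\Lambda=\frac{\phi(\infty)}{\phi(0)},\qquad y_0=\tfrac14\min\{r^0,r^*/\Lambda\},\qquad R=8\max\{r^0,\Lambda r^*\}.$$
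Fix a rational $\beta\in(1,2)$ with

$$\beta^4<\min\Big\{\frac{\phi(2y_0)}{\phi(0)},\ \frac{\phi(R/2)}{\phi(R/4)},\ \frac{\phi(4R)}{\phi(2R)}\Big\}, \tag{4}$$

and let $\mathcal I=[R/\beta,R\beta]$.

The matrix $N(y,z)=\delta P\,\mathrm{diag}(z/\phi(y),1)$ takes odds $y$ to odds $z$. Let $\mathcal H$ be the three-dimensional space of matrices that map $(R,1)$ to a multiple of itself. It contains
$$\Pi(r)=N(R,r)\,N(r,R)\,N(R,R).$$

Up to a nonzero scalar and invertible factors independent of $r$, the matrix $\Pi(r)$ equals
$$\mathrm{diag}(r,1)\;P\;\mathrm{diag}\big(\epsilon r+1-\Delta,\ (1-\epsilon)r+\Delta\big).$$
Since $P$ is positive and invertible, the four entries of this matrix span the polynomials in $r$ of degree at most two. Its values at any three distinct points are therefore linearly independent.

Fix distinct rationals $r_1,r_2,r_3$ in the interior of $\mathcal I$ and put $C_*=\sum_k\Pi(r_k)$. This is a positive matrix with left eigenvector $(R,1)$. By Perron's theorem its eigenvalues are $\lambda>0$ and $\lambda\rho$ with $|\rho|<1$, and both are rational. Let $Q$ have rows $(R,1)$ and a left eigenvector for $\lambda\rho$, scaled so that $Q(1,-R)^\top=(0,1)^\top$.

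Given the network, set
$$\tilde a_i=a_iQ,\qquad\tilde t_i=Q^{-1}t_i,\qquad\tilde C_{ji}=\lambda Q^{-1}C_{ji}Q,\qquad\tilde\psi_i=\psi_iQ.$$
The first three are within $O(\nu_n)$ of $(R,1)$, $(1,-R)^\top$ and $C_*$. Equation (2) becomes

$$F=\sum_i\tilde\psi_i\tilde t_i,\qquad \tilde\psi_i=p_i\Big(\tilde a_i+\frac c\lambda\sum_j\tilde\psi_j\tilde C_{ji}\Big). \tag{5}$$

*Step 2: sites and scales.* We choose $2n+3n^2$ distinct points in the interior of $\mathcal I$, called *sites*. They are $u_i$ and $v_i$ in a window around $R$, and $r_{jik}$ in a window around $r_k$, for $i,j\le n$ and $k\le3$. The windows have a small constant width, specified in Step 5. We require:

**(G)** For sites $y,y',z$ with $y'\ne y$, the number $z\phi(y')/\phi(y)$ is neither a site nor an endpoint of $\mathcal I$.

Choose the sites one at a time, as in the greedy construction of a Sidon set. A violation involving the new site $r$ is an equation $r^a\phi(r)^b=\text{constant}$ with $a,b\in\{-1,0,1\}$. If $a=b=0$ it asserts $\phi(y')=\phi(y)$, which is false. Otherwise it has at most two solutions. Only polynomially many values are excluded, so all sites can be taken from a grid of inverse-polynomial mesh.

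Between consecutive sites choose a *separator*, from a finer grid of the same kind, that differs from all the numbers in (G). All these numbers are rationals with polynomially bounded numerators and denominators.

Take $\omega=n^{-\kappa_1}$, with $\kappa_1$ a large integer, so that every nonzero gap among sites, separators, endpoints and the numbers in (G) exceeds $\sqrt\omega$. Put
$$\nu=\nu_n=\omega^4,\quad K=\omega^{-3},\quad\eta=K^{-\kappa_2},\quad\zeta=\eta^3,\quad c_n=\lambda\zeta^3,\quad\gamma_n=\eta^2\zeta.$$
The integer $\kappa_2\ge\kappa_0$ is large enough that every $O_K(\eta)$ term below is at most $\nu$.

*Step 3: signals and automata.* The nominal thresholds are $r^*$, $y_0$, the endpoints of $\mathcal I$, the sites and the separators. They give four *outer* cells,
$$B=(0,y_0),\quad L=(y_0,r^*),\quad H=(r^*,R/\beta),\quad T=(R\beta,\infty),$$
and two *inner* cells on either side of each site $y$. We name the inner cells by target odds lying in them. These are $y^\pm=y(1\pm\omega)$, except that $u_i^\pm=u_i(1\pm\omega^2)$.

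The states of $\tau(p)$ are the cells. It starts in the cell of $r^0$, which is $L$ or $H$, and plays safe exactly in $B$ and $L$. The signals and transitions are as follows.

| Signal | Nominal likelihood ratio | Transitions |
|---|---|---|
| good | $\Theta(1/\zeta)$ | all states to $T$ |
| bad | $\Theta(\zeta)$ | all states to $B$ |
| entry$(s)$, for each inner cell $s$ | $s/\phi(0)$ | $B$ to $s$; all others to $T$ |
| test$(y)$, for each threshold $y\ne r^*$ | $r^*/\phi(y)$ | states below $y$ to $L$; states above to $H$ |
| wire $v_j\to r_{jik}$ | $r_{jik}/\phi(v_j)$ | $v_j^\pm$ to $r_{jik}^\pm$ |
| wire $r_{jik}\to u_i$ | $u_i^+/\phi(r_{jik})$ | $r_{jik}^\pm$ to $u_i^\pm$ |
| wire $u_i\to v_i$ | $v_i/\phi(u_i^+)$ | $u_i^-$ to $v_i^-$; $u_i^+$ to $v_i^+$ with probability $p_i$, otherwise to $v_i^-$ |

On a wire $y\to z$, the states $B,L,H$ move to $H$ and $T$ stays at $T$. Both states at a site $y'\ne y$ move to the cell containing $z\phi(y')/\phi(y)$. Entries and tests will be basic, and wires will be rare.

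*Step 4: the transitions follow Bayes' rule.* Suppose each entry, test and wire has its nominal likelihood ratio up to a factor $1+O(\nu)$. Then test$(y)$ creates a threshold at $y(1+O(\nu))$. An entry creates none, since it always leads to odds above $2r^*$.

Call odds *typical* for a state if they are

- $O(\nu)$, for $B$;
- in $[2y_0,R/4]$, for $L$ and $H$;
- at least $4R$, for $T$;
- $s(1+O(\nu))$, for an inner state $s$.

We claim that updating typical odds leads into the cell prescribed in Step 3, at log-distance $\Omega(\omega^2)$ from every threshold. The only exception is the wire $u_i\to v_i$ at state $u_i^+$, which leads to $v_i(1+O(\nu))$.

The claim is clear for good and bad. For the other signals we suppress factors $1+O(\nu)$.

- Entry$(s)$ takes $B$ to $s$. By (4) it takes all other typical odds above $R\beta^3$.
- Test$(y)$ takes $r$ to $r^*\phi(r)/\phi(y)\in[4y_0,R/8]$. This exceeds $r^*$ exactly when $r>y$, and typical odds are at distance $\Omega(\omega^2)$ from $y$.
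- A wire always leads to odds at least $4r^*$. By (4) it takes $B,L,H$ below $R/\beta^3$ and $T$ above $R\beta^3$.
- A wire $y\to z$ takes both states at a site $y'\ne y$ to within $O(\omega)$ of $z\phi(y')/\phi(y)$. That number is at distance at least $\sqrt\omega$ from the nominal thresholds.
- The wire $v_j\to r_{jik}$ takes $v_j^\pm$ to $r_{jik}(1\pm\Theta(\omega))$.
- The wire $r_{jik}\to u_i$ takes $r_{jik}^\pm$ to $u_i(1+\omega^2)(1\pm\Theta(\omega))$.
- The wire $u_i\to v_i$ takes $u_i^-$ to $v_i(1-\Theta(\omega^2))$.

This proves the claim.

*Step 5: exact probabilities.* A signal is specified by its matrix $A_x=\delta P\,\mathrm{diag}(f_0(x),f_1(x))$. Put $S_i=\mathrm{diag}(v_i/R,1)$, and for $k\le3$ let
$$\Pi^{ji}_k=S_j\,N(v_j,r_{jik})\,N(r_{jik},u_i^+)\,N(u_i^+,v_i)\,S_i^{-1}\in\mathcal H.$$
Let $\Pi_4^{ji}$ be $\Pi_1^{ji}$ with the factor $N(r_{ji1},u_i^+)$ replaced by $\delta P\,\mathrm{diag}(1,0)$.

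As the windows and $\omega$ shrink, the first three matrices tend to the basis $\Pi(r_k)$ of $\mathcal H$. The fourth tends to a matrix that takes odds $R$ to $R\phi(\infty)/\phi(R)\ne R$, and so lies outside $\mathcal H$. For windows of small constant width, the four matrices therefore form a uniformly well-conditioned basis. In this basis $C_*$ has its first three coordinates near $1$ and its fourth equal to $0$. Hence
$$\tilde C_{ji}=\sum_{k=1}^4g^{ji}_k\,\Pi_k^{ji},\qquad g^{ji}_1,g^{ji}_2,g^{ji}_3\in[\tfrac12,2],\qquad g^{ji}_4=O(\nu).$$

*Wires.* Let $\zeta'=c/(\lambda\zeta^2)\le\zeta$. Set
$$A_{u_i\to v_i}=\zeta N(u_i^+,v_i),\qquad A_{v_j\to r_{jik}}=\zeta N(v_j,r_{jik}),$$
$$A_{r_{jik}\to u_i}=\zeta'\Big(g^{ji}_kN(r_{jik},u_i^+)+\mathbb 1_{\{k=1\}}\,g^{ji}_4\,\delta P\,\mathrm{diag}(1,0)\Big).$$
With $\Phi_{ji}=\sum_kA_{v_j\to r_{jik}}A_{r_{jik}\to u_i}$, this gives

$$S_j\,\Phi_{ji}\,A_{u_i\to v_i}\,S_i^{-1}=\frac c\lambda\,\tilde C_{ji}. \tag{6}$$

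*Tests.* For $y$ other than $y_0$ and the $v_j$, put $A_{{\rm test}(y)}=\eta N(y,r^*)$. Define test$(v_j)$ by

$$\Big(A_{{\rm test}(v_j)}+\sum_{i,k}A_{v_j\to r_{jik}}A_{{\rm test}(r_{jik})}+\sum_i\Phi_{ji}A_{{\rm test}(u_i)}\Big)E=\eta S_j^{-1}\tilde t_j. \tag{7}$$

This is an invertible linear system in the two probabilities of that signal. The sums are $O_K(\eta\zeta)$, and
$$S_j^{-1}\tilde t_j=(R/v_j)(1,-v_j)^\top+O(\nu).$$
Also $N(v_j,r^*)E$ is a positive multiple, of order one, of $(1,-v_j)^\top$. The two probabilities are therefore $\Theta(\eta)$ and have the nominal ratio up to a factor $1+O(\nu)$.

*Bad.* Put $f_0({\rm bad})=\zeta$ and $f_1({\rm bad})=1-\eta/\omega$. State $B$ is entered exactly on this signal. Its mass is thus $\mu_B=\pi(I-\delta P)^{-1}A_{\rm bad}$, whatever the remaining probabilities are.

*Entries.* Prescribe the mass $\bar\mu_s=\eta(s,1)$ for each inner state $s$, except that

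$$\bar\mu_{u_i^+}=\eta\,\tilde a_iS_i\,N(u_i^+,v_i)^{-1}. \tag{8}$$

This vector has size $\Theta(\eta)$ and odds $u_i^+(1+O(\nu))$. Define entry$(s)$ by
$$\mu_BA_{{\rm entry}(s)}=\bar\mu_s-\sum\bar\mu_{s'}A_x,$$
where the sum is over inner states $s'$ and wires $x$ on which $\tau(0)$ moves from $s'$ to $s$. The sum is $O_K(\eta\zeta)$, and $\mu_BP$ has size $\Theta(1)$ and odds $\phi(0)(1+O(\zeta))$. So these probabilities too are $\Theta(\eta)$, with the nominal ratio up to a factor $1+O(\nu)$.

Inner states are entered only from $B$ and from inner states. The $\bar\mu_s$ solve the corresponding part of (1), so they are the masses of the inner states under $\tau(0)$.

*Normalisation.* Put $f_1({\rm good})=\zeta$. Give test$(y_0)$ its nominal ratio, and choose its probability so that $f_1$ sums to one. The other basic and rare signals have total probability $O(n^2\eta)$, so this probability is $\Theta(\eta/\omega)$. Finally choose $f_0({\rm good})$ so that $f_0$ sums to one.

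All probabilities are positive, rational and computable in polynomial time, and (H1) holds.

*Step 6: proof of parts 1, 3 and 4.* The empty history and the histories ending in good or bad have typical odds, bounded away from the thresholds. By Step 4, every short history lies in the cell that $\tau(p)$ reaches after it, at log-distance $\Omega(\omega^2)$ from the thresholds. Each cell is reached by good or bad, followed by at most one basic signal. Thus (H2) and (H3) hold, and every $\tau(p)$ satisfies condition (b) of Lemma 7.

Consider any automaton satisfying (a) or (b). By part 2 of the lemma, each state has typical odds lying in its own cell:

- The short histories in $B$ end in bad, and those in $T$ are dominated in size by the ones ending in good.
- The short histories in $L$ and $H$ have odds in $[4y_0,R/8]$, up to a factor $1+O(\nu)$, and are bounded away from $r^*$.
- The short histories in an inner cell $s$ end in bad followed by entry$(s)$.

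This proves part 1. Since $\nu\ll1/K\ll\omega^2$, Step 4 and part 3 of the lemma show that the unique maximiser of $\mu_iA_xV_j$ is the state prescribed in Step 3. The exceptions are the $n$ pairs $(u_i^+,\,u_i\to v_i)$, where every maximiser is $v_i^-$ or $v_i^+$.

In case (a) this proves part 3. In case (b) it proves part 4, given part 2, because
$$\partial_iU(\tau(p))=\mu_{u_i^+}A_{u_i\to v_i}\big(V_{v_i^+}-V_{v_i^-}\big).$$

*Step 7: proof of part 2.* Merge $L$ with $H$, and merge the two states at each site. The transitions of Step 3 induce a well-defined automaton on the merged states, and it does not depend on $p$. Neither, therefore, do the merged masses.

Let $\mu'_y$ be the mass of $y^+$ under $\tau(p)$ minus its mass under $\tau(0)$. The flow into $y^+$ depends only on merged masses, except for the flow along a wire from that wire's own origin. Hence
$$\mu'_{r_{jik}}=\mu'_{v_j}A_{v_j\to r_{jik}},\qquad\mu'_{u_i}=\sum_j\mu'_{v_j}\Phi_{ji},\qquad\mu'_{v_i}=p_i\big(\bar\mu_{u_i^+}+\mu'_{u_i}\big)A_{u_i\to v_i}.$$
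By (5), (6) and (8), the solution has $\mu'_{v_i}=\eta\zeta\,\tilde\psi_iS_i$.

The safe states are $B$, whose mass is constant, and $L$, which after time $0$ is entered only on tests. The total mass of the states below a tested threshold $y$ is constant unless $y$ is a site, in which case it changes by $-\mu'_y$. Using (7),
$$U(\tau(p))-U(\tau(0))=\sum_{\text{sites }y}\mu'_yA_{{\rm test}(y)}E=\sum_j\mu'_{v_j}\,\eta S_j^{-1}\tilde t_j=\eta^2\zeta\,F(p).\qquad■$$

We next evaluate two families of networks. They have at most $n+2$ nodes, $c\le c_n$, and

$$a_i=(1,0),\qquad t_i=(0,1)^\top,\qquad C_{ji}=\begin{pmatrix}1&\Gamma_{ji}\\ \Xi_{ji}&\rho\end{pmatrix},\qquad\Xi=W^\top W, \tag{9}$$

where $|\Gamma_{ji}|\le\nu_n/4$ and $\|W\|^2\le\nu_n/4$. Treat $p$ as a column vector, and write $D=\mathrm{diag}(p)$, $s=\sum_ip_i$ and $J=\mathbf 1\mathbf 1^\top$.

**Lemma 8** *For a network of the form (9):*

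1. *If $W=0$, then*
$$F(p)=\frac{c\,p^\top\Gamma p}{(1-cs)(1-\rho cs)}.$$
2. *If $\Gamma$ is antisymmetric, then $F(p)\le0$, with equality if and only if $WD\Gamma p=0$.*

**Proof** Collect the first and second coordinates of the $\psi_i$ in row vectors $\psi'$ and $\psi''$. Then (2) reads
$$\psi'=(\mathbf 1^\top+c\psi'J+c\psi''\Xi)D,\qquad\psi''=(c\psi'\Gamma+c\rho\psi''J)D,\qquad F=\psi''\mathbf 1.$$
Put
$$G_1=D(I-cJD)^{-1}=D+\frac{c\,pp^\top}{1-cs},\qquad G_2=D(I-\rho cJD)^{-1}=D+\frac{\rho c\,pp^\top}{1-\rho cs},$$
and $Y=cG_1\Gamma G_2$. Eliminating $\psi'$ gives

$$\psi''=\mathbf 1^\top Y+c\,\psi''W^\top WY. \tag{10}$$

Since $\mathbf 1^\top G_1=p^\top/(1-cs)$ and $G_2\mathbf 1=p/(1-\rho cs)$, part 1 follows.

For part 2 put $q=D\Gamma p$. Antisymmetry gives $p^\top\Gamma p=0$, and hence
$$\mathbf 1^\top Y\mathbf 1=0,\qquad Y\mathbf 1=\frac{c\,q}{1-\rho cs},\qquad\mathbf 1^\top Y=-\frac{c\,q^\top}{1-cs}.$$
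Multiplying (10) on the right by $W^\top$ gives $\psi''W^\top=\mathbf 1^\top YW^\top(I-cWYW^\top)^{-1}$. Multiplying (10) by $\mathbf 1$ and substituting,

$$F(p)=-\,c^3\,\frac{(Wq)^\top(I-cWYW^\top)^{-1}(Wq)}{(1-cs)(1-\rho cs)}.$$

We have $\|G_1\|,\|G_2\|\le2$ and $\|\Gamma\|\le1$, so $\|cWYW^\top\|\le1/4$. The inverse is then within $1/3$ of $I$, and the numerator is at least $\frac23\|Wq\|^2$. ■

**Lemma 9** *In a rational network of the form (9), fix $p_i=1$ at up to two nodes, leaving $n$ nodes free. Then $F$ is a rational constant plus the value of a network on the free nodes to which Proposition 3 applies. Both are computable in polynomial time.*

**Proof** If $p_0=1$, then $\psi_0=(a_0+c\sum_{j\ne0}\psi_jC_{j0})\,G$ with $G=(I-cC_{00})^{-1}$. Substitution removes node $0$ and contributes the constant $a_0Gt_0$. The other data become
$$a_i+c\,a_0GC_{0i},\qquad t_j+c\,C_{j0}Gt_0,\qquad C_{ji}+c\,C_{j0}GC_{0i}.$$
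All the factors have norm at most $2$, so each datum moves by at most $8c$. After two removals the total deviation is at most $\nu_n/4+16c<\nu_n$. ■

A *simple system* has variables $\xi_1,\dots,\xi_k\in[0,1]$ and consists of rational affine equations and equations $\xi_a\xi_b=\xi_e$.

**Lemma 10** *From a simple system one can construct in polynomial time an instance and a rational $\bar U$ with the following properties. No automaton earns more than $\bar U$. The automata that earn $\bar U$ are, up to relabelling, automata $\tau(p)$ in bijection with the solutions of the system. Under this bijection, each $\xi_a$ is a coordinate of $p$.*

**Proof** Adding variables set to zero, we may assume $k\ge2$. Rewrite $\xi_a\xi_b=\xi_e$ as
$$(1+\xi_a)(1+\xi_b)=(1+\xi_a+\xi_b+\xi_e)\cdot1.$$
This is a pair of inequalities of the form $\ell_1\ell_2\le\ell_3\ell_4$, where the $\ell$'s are affine functions with values in $[1,4]$ on the cube.

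Build a tree with root $0$. Attach to the root a leaf $0'$, one leaf for each variable, and one path of four nodes for each inequality. Fix $p_0=p_{0'}=1$, and let $n$ be the number of other nodes.

If $j$ is the parent of $i$, put $\Gamma_{ij}=-\Gamma_{ji}=\nu_n/4$ and $z_i=p_ip_j$. The other entries of $\Gamma$ are zero. For $i\ne0$, the vector $q=D\Gamma p$ satisfies
$$q_i=\frac{\nu_n}4\Big(z_i-\sum_{j\text{ child of }i}z_j\Big).$$
Summing over the subtree rooted at $i$ expresses $z_i$ as a linear function of $q$.

Identify each variable with the value $z_i=p_i$ at its leaf. Since $z_{0'}=1$, every affine function of the variables is a linear function of $q$. Impose the affine equations of the system. On each path, with nodes numbered $1,\dots,4$ from the root, also impose
$$z_1=\ell_3/4,\qquad z_2=\ell_1/16,\qquad z_3=\ell_4/64,\qquad z_4=\ell_2/16.$$
These four equations hold if and only if
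$$p_1=\frac{\ell_3}4,\qquad p_2=\frac{\ell_1}{4\ell_3},\qquad p_3=\frac{\ell_3\ell_4}{16\ell_1},\qquad p_4=\frac{\ell_1\ell_2}{\ell_3\ell_4}.$$
The first three values always lie in $(0,1]$. The fourth does so exactly when $\ell_1\ell_2\le\ell_3\ell_4$.

Write all the imposed equations as $Wq=0$, scaled so that $\|W\|^2\le\nu_n/4$. Their solutions in the cube are in bijection with the solutions of the simple system. By part 2 of Lemma 8, $F\le0$ with equality exactly at these points.

Apply Lemma 9 and Proposition 3, and let $\bar U$ be the payoff that corresponds to $F=0$. Every optimal automaton is some $\tau(p)$ by part 3 of that proposition, and the lemma follows. ■

**Proof of Proposition 1** Suppose first that $Z$ is given by weak inequalities $g\ge0$ with rational coefficients. Introduce a variable for each monomial through equations $\xi_a\xi_b=\xi_e$. Replace $g\ge0$ by $g=\bar g\,\xi$, where $\xi$ is a new variable and $\bar g$ exceeds the sum of the absolute values of the coefficients of $g$. The new variables lie in $[0,1]$ and are determined by the old ones. This gives a simple system whose solutions project bijectively onto $Z$. Since $Z\ne\emptyset$, the optimal automata in Lemma 10 are those that earn $\bar U$. All three parts follow.

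For general $Z$ we use the finiteness theorem: over a real closed field, a closed semialgebraic set is a finite union of sets defined by weak polynomial inequalities ([3], Theorem 2.7.2). Applying it over the real algebraic numbers and transferring to $\mathbb R$, we obtain
$$Z=\bigcup_a\bigcap_b\{g_{ab}\ge0\},$$
with algebraic coefficients that we may scale into $[-1,1]$.

Replace the absolute value of each coefficient by a variable, pinned down by its minimal polynomial and a closed rational isolating interval. Express the union with variables $\xi'_a\in[0,1]$ satisfying $\sum_a\xi'_a=1$ and $\xi'_ag_{ab}\ge0$. Then $Z$ is a coordinate projection of a set of the first kind, which proves parts 1 and 2. ■

**Proof of Corollary 2** The set $\{\alpha\}$ is defined by the minimal polynomial of $\alpha$ and a closed rational isolating interval. Apply part 3 of Proposition 1. ■

### 7.3 Proofs from Section 4

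Given a graph on $n\ge2$ vertices and an integer $k$ with $1\le k<n$, it is NP-hard to decide whether the graph has an independent set of size $k+1$. Let $\mathcal A$ be its adjacency matrix and put
$$\Gamma^0=J-(k+\tfrac12)(I+\mathcal A).$$
By Motzkin and Straus (1965[16]), the minimum of $p^\top(I+\mathcal A)p$ on the unit simplex is the reciprocal of the independence number. Consequently:

**(No)** If there is no such set, $p^\top\Gamma^0p\le-s^2/(2k)$ for all $p\ge0$.

**(Yes)** If there is one, its indicator vector satisfies $p^\top\Gamma^0p=(k+1)/2$.

**Proof of Proposition 4** *Part 1.* The problem is in $\exists\mathbb R$, since one can quantify existentially over the automaton and its values subject to (1).

Abrahamsen, Adamaszek and Miltzow (2022[1]) show that it is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all variables in $[1/2,2]$. Substituting $x=(1+3\xi)/2$ and naming the products turns such a system into a simple system. Lemma 10 completes the reduction.

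*Part 2.* Apply Proposition 3 to the network (9) with $W=0$, $c=c_n$ and $\Gamma=\nu_n\Gamma^0/(4n)$. By part 1 of Lemma 8, the deterministic automaton $\tau(0)$ is optimal in case (No). In case (Yes), a deterministic $\tau(p)$ beats it by at least $\gamma_nc_n\nu_n/(8n)$. This gap is at least $n^{-O(1)}$, we have $|X|\ge n$, and $U(\tau(0))$ is computable in polynomial time. ■

**Proof of Proposition 5** *Part 1.* As in Murty and Kabadi (1987[17]), we use the fact that the origin is a stationary point of a quadratic form. In the instance just constructed, $\nabla F(0)=0$, so $\tau(0)$ is interim rational by part 4 of Proposition 3. It is optimal exactly in case (No).

*Part 2.* The following problem is CLS-hard [7]. Given a rational quadratic polynomial $g$ on $[0,1]^n$ and $\vartheta\in(0,1)$ in binary, find $p$ such that $\partial_ig(p)\ge-\vartheta$ whenever $p_i>0$ and $\partial_ig(p)\le\vartheta$ whenever $p_i<1$.

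After rescaling $g$ and $\vartheta$, write $g$ as a quadratic form in $(1,p)$ whose matrix $\Gamma$ has entries at most $\nu_n/4$ in absolute value. Use the network (9) with $W=0$ and $p_0=1$. Lemma 8 gives $\partial_iF/c=\partial_ig+O(nc)$. Choose $c$ so that the error is at most $\vartheta/2$. Apply Lemma 9 and Proposition 3, and pose the problem with $\tau_0=\tau(0)$ and tolerance $\vartheta/4$.

By parts 3 and 4 of Proposition 3, any answer approximates a relabelled $\tau(p)$, where $p$ is a KKT point of $F$. The labelling can be recovered, because each state is reached with certainty by a known word of at most two signals. Read off the approximation to $p$, and round each coordinate within $\vartheta/4$ of $0$ or $1$ to that endpoint.

The resulting point is within $\vartheta/2$ of $p$ in every coordinate, and agrees with $p$ wherever $p_i\in\{0,1\}$. Moving from $p$ to this point changes each $\partial_ig$ by at most $\vartheta/2$. The point therefore solves the original problem. ■

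### 7.4 Proofs from Section 5

**Proof of Proposition 6** Exchanging the names of the two states and of the two actions shifts all payoffs by a constant, so we may assume $r^0<r^*$.

*Step 1: reduction to small weights.* Suppose rational weights $w$ satisfy $\sum_xw_0(x)=\sum_xw_1(x)=\bar w<\delta$. Let $\bar\delta=(\delta-\bar w)/(1-\bar w)$. Put $f_\theta(x)=(1-\bar\delta)w_\theta(x)/\delta$, and add an uninformative signal with probability $\bar\delta/\delta$. This is an instance.

Take an automaton for this instance. Write $\sigma_x$ for its transition matrix on $x$, and $\sigma_\circ$ for its matrix on the uninformative signal. The matrix $\Sigma=(1-\bar\delta)(I-\bar\delta\sigma_\circ)^{-1}$ is stochastic. Summing over runs of uninformative signals shows that $(1-\bar\delta)U$ is the payoff, under the weights $w$, of the automaton with transition matrices $\sigma_x\Sigma$ and initial distribution $\Sigma(i_0,\cdot)$. Some deterministic initial state does at least as well.

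Conversely, extend an automaton for $w$ by setting $\sigma_\circ=I$. This multiplies its masses, values and payoff by $1/(1-\bar\delta)$. It therefore suffices to work with $w$. Interim rationality carries over if, in addition, $i$ maximises $\mu_iV_j$ over $j$.

*Step 2: cells.* Fix a rational $b>1$ such that $r^*/r^0=b^{2\chi_0}$ with $\chi_0\ge50$. Give odds $r$ the *position* $\log_b(r/\sqrt{r^0r^*})$. The prior is at $-\chi_0$ and $r^*$ is at $\chi_0$. A signal shifts positions by $\log_bl_x$.

Take indices $u_1,\dots,u_n,v_1,\dots,v_n$ and a spare index. To each index $a$ assign $\chi_a=\chi_0+\bar n\,n_a$, where $\bar n\ge4\chi_0+100$ is a fixed integer. The $n_a$ are polynomially bounded positive integers, chosen greedily so that no signed sum of at most four of them vanishes except by cancelling in pairs. The spare index receives the largest.

The *sites* are the numbers $\pm\chi_a$, including $\pm\chi_0$. Any sum of four sites either cancels in pairs or has absolute value at least $100$.

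Let $g_a=1$ if $a$ is some $u_i$, and $g_a=2$ otherwise. Each site carries a lower and an upper state:

| Site | Lower state | Upper state | Nearby thresholds |
|---|---|---|---|
| $\chi_a$ | $\chi_a-g_a$ | $\chi_a+10$ | $\chi_a-10,\ \chi_a$ |
| $-\chi_a$ | $-\chi_a$ | $-\chi_a+10$ | $-\chi_a-10,\ -\chi_a+g_a$ |

The lower state at $-\chi_0$ is the prior. For each other state, a basic signal shifts the prior to that state. A basic signal that leads to position $z$ creates a threshold at $-z$. Together with $r^*$, this gives the thresholds in the table. States and thresholds alternate, so the states occupy consecutive cells.

The rare signals are *gates*, with shift $\chi_{v_i}-\chi_{u_i}+1$, and *links*, with shift $\chi_{u_i}-\chi_{v_j}-1$, for $i,j\le n$.

*Step 3: transitions.* Every signal has shift $z-y+o$, where the site $y$ is its origin, the site $z$ is its destination, and $o\in\{-2,-1,0,1,10\}$. Basic signals have origin $-\chi_0$. Apply the signal at a site $y'$. By Step 2, $y'+z-y$ is at distance at least $100$ from every site unless $y'=y$, $y'=-z$ or $y=z$.

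Outside these three cases, both states at $y'$ move to the same state. It is the upper state of the nearest site below $y'+z-y$, or the lowest state if there is no such site.

In the three cases the states move to the sites $z$, $-y$ and $y'$ respectively, and $y=z$ occurs only with $o=10$. The table then gives the following.

- An upper state moves to an upper state.
- A lower state moves to an upper state if $o=10$, and to a lower state if $o\le0$.
- Gate $i$ takes the lower state at $\chi_{u_i}$ onto the threshold between the two states at $\chi_{v_i}$. It takes the lower state at $-\chi_{v_i}$ onto the threshold between the two states at $-\chi_{u_i}$.

Apart from these $2n$ ties, every updated position is at distance at least $1$ from the thresholds. Let $\tau(p,p')$ start at the prior, act as a Bayesian in each cell and follow these transitions. At the two ties of gate $i$ it chooses the lower state with probabilities $p_i$ and $p'_i$.

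*Step 4: weights.* Take an integer $K=2^{n^{O(1)}}$ exceeding a sufficiently high power of $n\,b^{\max_a\chi_a}$. Let $\eta=K^{-\kappa_2}$ with $\kappa_2$ large, $\zeta=\eta^3$ and $\nu=1/(nK)$.

Write the weights of a signal as $w=(b^{z-y}\hat w_0,\hat w_1)$; the factor $b^{z-y}$ is rational. Put
$$\hat w(\text{gate }i)=\zeta(b,1),\qquad\hat w(\text{link }v_j\to u_i)=\zeta\big(b^{-1},\,1+\nu\Gamma^0_{ji}\big).$$
Let $x_a$ and $x'_a$ be the basic signals that lead to the lower states at $\chi_a$ and $-\chi_a$. Basic signals have $\hat w=\eta(b^o,1)$, except that, with coordinatewise products,
$$\hat w(x_{u_i})=\eta(b^{-1},1)-\sum_j\hat w(x_{v_j})\,\hat w(\text{link }v_j\to u_i),$$
$$\hat w(x'_{v_j})=\eta(1,1)-\sum_i\hat w(\text{link }v_j\to u_i)\,\hat w(x'_{u_i}).$$

The signals leading to the upper states of the two extreme sites have likelihood ratios on opposite sides of one. Scale up one of them so that $\sum_xw_0(x)=\sum_xw_1(x)$.

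All likelihood ratios are nominal up to a factor $1+O(1/K)$. Conditions (H1)–(H3) hold with no frequent signals, each cell contains exactly one short history, and $\tau(p,p')$ is faithful. By Lemma 7 and Step 3, every optimal automaton is some $\tau(p,p')$. The lemma also shows that $\tau(p,p')$ satisfies the interim conditions away from the ties, and that $i$ maximises $\mu_iV_j$ over $j$.

*Step 5: payoffs.* The total mass at each site does not depend on $(p,p')$. The two states of a site take different actions only at $\chi_0$. So $U$ is a constant minus $\mu E$, where $\mu$ is the mass of the lower state at $\chi_0$.

The initial state is never re-entered. The lowest state belongs to the spare index, which has no gate or link, and contributes only a constant. The variable part of $\mu$ thus comes from paths that start at the prior, stay in lower states and use at least one gate.

Such a path through the positive sites consists of some $x_a$, then alternating gates and links, then some $x'_{a'}$. The paths through the negative sites are the reversals of these words, and have the same masses. The numbers $z-y$ along a path $h$ sum to $2\chi_0$, so
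$$-\mu(h)E=\pi_1|E_1|\Big(\prod\hat w_1-\prod\hat w_0\Big).$$

By Step 4, the possible beginnings before the first gate have total weight $\eta(b^{-1},1)$. The possible endings after the last gate have total weight $\eta(1,1)$. Summing over paths,
$$U(\tau(p,p'))-U(\tau(0,0))=\pi_1|E_1|\,\eta^2\zeta\,\big(\bar F(p)+\bar F(p')\big),$$
where
$$\bar F(p)=\mathbf 1^\top(\bar G_1-\bar G_0)\mathbf 1,\qquad\bar G_\theta=D(I-\bar C_\theta D)^{-1},\qquad\bar C_0=\zeta^2J,\qquad\bar C_1=\zeta^2(J+\nu\Gamma^0).$$

We have $\bar G_1-\bar G_0=\bar G_1(\bar C_1-\bar C_0)\bar G_0$. The $i$th entries of $\mathbf 1^\top\bar G_1$ and of $\bar G_0\mathbf 1$ are $p_i(1+O(n\zeta^2))$. Hence
$$\bar F(p)=\zeta^2\nu\,\big(p^\top\Gamma^0p+O(n^2\zeta^2)\,s^2\big).$$

The gradient vanishes at zero, so the deterministic automaton $\tau(0,0)$ is interim rational. It is optimal in case (No). In case (Yes), a deterministic $\tau(p,0)$ does strictly better. All numbers in the construction have polynomially many digits, so Step 1 gives both assertions. ■
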